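\documentclass{article}

\usepackage{amsthm,amsmath,amssymb,float}
\usepackage{fullpage}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\floatstyle{ruled}
\newfloat{algorithm}{h}{loa}
\floatname{algorithm}{Algorithm}

\newcommand{\tp}{^{\sf T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\sS}{\mathsf{s}}
\newcommand{\sT}{\mathsf{t}}

\begin{document}

\title{Discovering Graphical Granger Causality Without Sparsity: \\ The Price of a Time Lag}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Time-course expression data are used to learn which genes regulate which, with what sign and after what delay. When there are fewer observations than genes, existing guarantees require the network to be sparse or otherwise low dimensional. In this paper we determine what can be learned with no such assumption. We consider a Gaussian graphical Granger model on $p$ genes, with coefficient matrices of bounded operator norm, observed in $n$ replicates that start from independent expression levels. The minimax entrywise error at a given lag is of order
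\[
\min\Big\{1,\ \sqrt{(\log p)/n}\,\big(1+p/n\big)^{(m-1)/2}\Big\},
\]
where $m$ is an integer determined by the set of active lags. For a model of order $d$, the threshold for consistent estimation of all effects is thus $p^{1-1/d}(\log p)^{1/d}$ replicates. A truncating estimator attains these rates without knowing the lags, and finds the order, provided that each active lag carries one strong edge. We also show that longer series cannot replace replicates. As long as the total number of observations is at most $p^{\alpha}$ for a fixed $\alpha<1$, lengthening the series gains only a constant factor, and from stationary series no consistent estimation is possible.
\end{abstract}

\section{Introduction}\label{intro}

A central aim of time-course experiments in systems biology is to separate direct regulation from effects that are relayed by other genes. Graphical Granger models express this aim through a vector autoregression (VAR), in which each nonzero coefficient is a direct effect with a sign and a time lag \citep{granger,lutkepohl}. The difficulty is that the number of genes $p$ is usually far larger than the number of replicates $n$.

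\citet{sm10} introduced the truncating lasso for this setting. It estimates signs and lags, and finds the order of the VAR by discarding all lags beyond one that carries few edges. Their paper closes by suggesting that stationarity could be used to extract more from the whole series. \citet{sbm12} removed the assumption that effects decay with the lag. General theory for sparse VAR models was developed by \citet{bm15} and \citet{kc15}, and extended to hierarchical lag structures by \citet{nicholson} and to low rank structure by \citet{blm19}. Order selection without such structure has been studied by \citet{hs25}, using least squares fits that need more observations than variables.

The high dimensional guarantees in this literature require the regression of each gene on the past to be estimable as a whole. This fails when a network has many weak interactions, and such interactions cannot be treated as noise. Suppose that gene $j$ acts on all other genes with coefficients of size $p^{-1/2}$, and that these act on gene $i$ with coefficients of the same size. None of these edges is visible when $n\ll p$. Together, however, they can imitate or cancel a direct effect of $j$ on $i$ at lag two whose size is of order one.

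Without sparsity, the closest work is that of \citet{kv17,kv18}. They showed that polynomials in a covariance matrix can be estimated from $n\ll p$ independent observations. In a well conditioned regression with unknown covariance, they estimate the unexplained variance to accuracy $\epsilon$ from about $p^{1-1/\log(1/\epsilon)}$ observations, and give a lower bound of the same form. In that problem the error does not tend to zero when $n=p^\alpha$ with $\alpha<1$.

In this paper, we show that direct effects in a time course can be estimated consistently at such sample sizes, and we find the minimax rate for every set of active lags. The rate is governed by an integer that we call the \emph{depth} of a lag. Knowing that a lag is empty can lower the depth of later lags, so truncation can save a power of $p$ in sample size. We give an estimator that realizes this saving. Our lower bound allows the length of the series to grow, and so answers the question about stationarity for dense networks: when the total number of observations is polynomially smaller than $p$, using the whole series does not improve the rate.

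Several ingredients are known. Recovering direct from total effects is classical in time series \citep{lutkepohl} and is used for networks by \citet{feizi} and \citet{shin}. Estimating a product of covariances from distinct observations follows \citet{kv17}. The duality between polynomial estimators and moment matching goes back to \citet{lns} and \citet{cailow}, and \citet{fanizza} recently combined moment matching with random rotations for quantum states. The main new steps are in the lower bound. We construct a network that hides a direct effect from transient and stationary covariances at the same time, and we give an exact formula for the change in the law of the data when that effect is switched on.

Section \ref{model} describes the model, the depth and the estimator. The theorems are stated in Section \ref{results} and their limitations are discussed in Section \ref{conc}. Proofs of the theorems are in the Appendix.

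\section{Model and Methods}\label{model}

\subsection{Graphical Granger Models without Sparsity}

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Fix a maximal lag $D$. We observe $n$ independent replicates of the series $X^1,\dots,X^T\in\R^p$, where
\begin{equation}\label{var}
X^t=\sum_{\ell=1}^{D}A_\ell X^{t-\ell}+\varepsilon^t,\qquad X^t=0\ \text{ for } t\le 0,
\end{equation}
and the $\varepsilon^t\sim N(0,\Sigma_t)$ are independent. There is an edge from gene $j$ to gene $i$ at lag $\ell$ if $(A_\ell)_{ij}\ne0$. Lag $\ell$ is \emph{active} if $A_\ell\neq0$, and the order is the largest active lag.

Fix $K>0$ and $\kappa\ge1$. For $\cL\subseteq\{1,\dots,D\}$, let $\cM(\cL)$ be the class of models \eqref{var} such that
\begin{enumerate}
\item[(a)] $\|A_\ell\|\le K$ for $\ell\in\cL$, and $A_\ell=0$ for $\ell\notin\cL$;
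\item[(b)] each $\Sigma_t$ has its eigenvalues in $[1/\kappa,\kappa]$, and $\Sigma_1$ is diagonal.
\end{enumerate}
All $p^2$ entries of an active matrix may be nonzero, and the $\Sigma_t$ are unknown. The matrix $\Sigma_1$ is diagonal when \eqref{var} is read, as in \citet{sm10}, as a directed acyclic graph on $Tp$ nodes with independent noise terms, because the nodes at the first time point have no parents.

\subsection{Total Effects and the Depth of a Lag}

The total effects are defined by $\Phi_0=I$ and $\Phi_h=\sum_{\ell\le h}A_\ell\Phi_{h-\ell}$, with $\Phi_h=0$ for $h<0$. Then
\begin{equation}\label{ma}
X^t=\sum_{u=1}^t\Phi_{t-u}\varepsilon^u,\qquad \E\, X^{1+h}(X^1)\tp=\Phi_h\Sigma_1 .
\end{equation}
Each entry of $\Phi_h$ can therefore be estimated by a simple regression. To obtain direct effects we have to multiply total effects, and each multiplication sums errors over $p$ genes. It pays to use as few factors as possible.

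A \emph{composition} of $\ell$ is a sequence of positive integers with sum $\ell$. We write $\bc\preceq\bh$ if $\bh$ equals $\bc$ or is obtained from it by merging adjacent parts. For $\ell\in\cL$, let $\cC$ be the set of compositions of $\ell$ with all parts in $\cL$. For any composition $\bh=(h_1,\dots,h_v)$ of $\ell$ and any model in $\cM(\cL)$,
\[
\Phi_{\bh}:=\Phi_{h_1}\cdots\Phi_{h_v}=\sum_{\bc\in\cC,\ \bc\preceq\bh}A_{c_1}A_{c_2}\cdots .
\]
The \emph{depth} $m(\ell,\cL)$ is the least $m$ for which there are real weights $w_\bh$, indexed by the compositions of $\ell$ with at most $m$ parts, such that
\begin{equation}\label{depth}
\sum_{\bh\succeq\bc}w_\bh=I\{\bc=(\ell)\}\qquad\text{for all }\bc\in\cC .
\end{equation}
Equivalently,
\begin{equation}\label{identity}
A_\ell=\sum_\bh w_\bh\Phi_\bh
\end{equation}
holds as an identity in noncommuting indeterminates $A_j$, $j\in\cL$. The depth does not depend on the lags beyond $\ell$.

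\begin{lemma}\label{lem:depth}
Let $\ell\in\cL$ and $m=m(\ell,\cL)$.
\begin{enumerate}
\item[(i)] $m$ is at most the number of elements of $\cL$ that do not exceed $\ell$.
\item[(ii)] $m=1$ if and only if $\ell$ is not a sum of two or more elements of $\cL$, repetitions allowed.
\item[(iii)] If the elements of $\cL$ below $\ell$ are $1,\dots,d$, then $m=d+1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows by induction from $A_\ell=\Phi_\ell-\sum_{j\in\cL,\,j<\ell}A_j\Phi_{\ell-j}$. Part (ii) holds because $\bc\preceq(\ell)$ for every $\bc$.

For (iii) we use the polynomial argument of \citet{af93}. Encode $\bc$ by the indicator vector $z\in\{0,1\}^{\ell-1}$ of its proper partial sums. The left side of \eqref{depth} is a multilinear polynomial $P(z)$ of degree at most $m-1$, with $P(0)=1$. A vector with at most $d-1$ zeros encodes a composition with parts at most $d$, so $P$ vanishes on all such vectors. If $m\le d$, expanding $P$ in the variables $1-z_i$ shows, by induction on the degree, that all its coefficients are zero. This is a contradiction, and (i) gives the reverse inequality.
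\end{proof}

The recursion used in (i) is not always optimal. For $\cL=\{1,3,4\}$ it uses three factors at lag $4$, whereas
\[
A_4=\Phi_4-\Phi_1\Phi_3-\Phi_3\Phi_1+\Phi_2\Phi_2 .
\]

\subsection{A Truncating Estimator}

Form groups $0,1,\dots,D$, each of $n_0=\lfloor n/(D+1)\rfloor$ replicates. Let $\cX_k^t$ be the $n_0\times p$ data matrix of group $k$ at time $t$, and let $\hat\Sigma$ be the diagonal part of $n_0^{-1}(\cX_0^1)\tp\cX_0^1$. Put
\begin{equation}\label{est}
\hat\Phi_h^{(k)}=n_0^{-1}(\cX_k^{1+h})\tp\cX_k^1\,\hat\Sigma^{-1},\qquad
\hat\Phi_\bh=\hat\Phi^{(1)}_{h_1}\cdots\hat\Phi^{(v)}_{h_v},\qquad
\tilde A_\ell(\cL)=\sum_\bh w_\bh\hat\Phi_\bh .
\end{equation}
Here $w$ is the solution of \eqref{depth} of least Euclidean norm among those using at most $m(\ell,\cL)$ parts. The error of a product with $m$ factors will be shown to be of order
\begin{equation}\label{rate}
\delta_m=\sqrt{\frac{\log p}{n}}\,\Big(1+\frac pn\Big)^{(m-1)/2}.
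\end{equation}

When $\cL$ is unknown, Algorithm \ref{alg} builds it one lag at a time. As in the truncating lasso, a lag that appears empty is set to zero. The algorithm then continues, and uses this decision to simplify the formulas for later lags.

\begin{algorithm}
\caption{Truncating estimator}\label{alg}
Set $\hat\cL=\emptyset$. For $\ell=1,\dots,D$:
\begin{enumerate}
\item Compute $m=m(\ell,\hat\cL\cup\{\ell\})$ and $\tilde A_\ell(\hat\cL\cup\{\ell\})$.
\item Obtain $\hat A_\ell$ by setting to zero all entries of absolute value at most $\lambda\delta_m$.
\item If $\hat A_\ell\neq0$, add $\ell$ to $\hat\cL$.
\end{enumerate}
\end{algorithm}

\subsection{Tuning Parameter and Computational Complexity}

The guarantees below hold for every $\lambda$ above a constant that depends only on $D$, $K$ and $\kappa$. If $K$ and $\kappa$ are unknown, $\lambda$ can be taken to increase arbitrarily slowly with $p$.

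The weights solve linear systems with at most $2^{D-1}$ equations and unknowns, which do not involve the data. Multiplying a $p\times p$ matrix by $\hat\Phi_h^{(k)}$ in factored form takes $O(np^2)$ operations. For fixed $D$, the whole algorithm therefore takes $O(np^2)$ operations.

\section{Results}\label{results}

\subsection{The Minimax Rate at Each Lag}

\begin{theorem}\label{thm:main}
Fix $\ell\in\cL\subseteq\{1,\dots,D\}$, $\alpha\in(0,1)$ and $T_0>D$, and let $m=m(\ell,\cL)$. There are constants $c,C>0$, not depending on $n$, $T$ or $p$, such that the following hold for all $p\ge C$ and $T>D$.
\begin{enumerate}
\item[(i)] If $n\ge C\log p$, then for every model in $\cM(\cL)$, with probability at least $1-1/p$,
\[
\|\tilde A_\ell(\cL)-A_\ell\|_{\max}\le C\delta_m .
\]
\item[(ii)] Suppose that $T\le T_0$ or that $nT\le p^\alpha$. For every estimator $\hat A$ there is a model in $\cM(\cL)$, with all $\Sigma_t=I$, under which, with probability at least $1/2$,
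\[
\|\hat A-A_\ell\|_{\max}\ge c\min\{1,\delta_m\}.
\]
Likewise, for every rule that reports a set of edges at lag $\ell$ there is such a model under which, with probability at least $1/2$, the rule reports a false edge or misses an edge of size at least $c\min\{1,\delta_m\}$.
\end{enumerate}
\end{theorem}

The zero estimator has error at most $K$, so the minimax rate in the range of (ii) is $\min\{1,\delta_m\}$. Uniformly consistent estimation is possible there exactly when
\[
n\gg p^{1-1/m}(\log p)^{1/m}.
\]
Table \ref{tbl} gives examples. The estimator uses only the first $\ell+1$ time points, while the lower bound allows as many as $p^\alpha/n$.

\begin{table}[h]
\centering
\caption{\footnotesize Number of replicates at which the effects at lag $\ell$ become estimable.}\label{tbl}
\begin{tabular}{|l|c|l|}
\hline
Lags in $\cL$ up to $\ell$ & Depth & Threshold for $n$\\ \hline
$\{1\}$ or $\{2,3\}$ & $1$ & $\log p$\\
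$\{1,\ell\}$ or $\{1,3,4\}$ & $2$ & $p^{1/2}(\log p)^{1/2}$\\
$\{1,2,\ell\}$ & $3$ & $p^{2/3}(\log p)^{1/3}$\\
$\{1,2,\dots,\ell\}$ & $\ell$ & $p^{1-1/\ell}(\log p)^{1/\ell}$\\ \hline
\end{tabular}
\end{table}

\subsection{Unknown Lags and Order}

\begin{theorem}\label{thm:trunc}
There is $C=C(D,K,\kappa)$ with the following property. Let $p\ge2$, $T>D$, $n\ge C\log p$ and $\lambda\ge C$. Consider a model in $\cM(\{1,\dots,D\})$ whose set of active lags is $\cL$, and suppose that
\begin{equation}\label{signal}
\|A_\ell\|_{\max}>2\lambda\delta_{m(\ell,\cL)}\qquad\text{for all }\ell\in\cL .
\end{equation}
Then, with probability at least $1-1/p$, Algorithm \ref{alg} satisfies the following.
\begin{enumerate}
\item[(i)] $\hat\cL=\cL$. In particular, the order is correctly determined.
\item[(ii)] Every reported edge is a true edge, with the correct lag and sign.
\item[(iii)] $\|\hat A_\ell-A_\ell\|_{\max}\le2\lambda\delta_{m(\ell,\cL)}$ for all $\ell\in\cL$. In particular, every edge larger than this bound is reported.
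\end{enumerate}
\end{theorem}

Condition \eqref{signal} asks for one strong edge per active lag in the entire network. All other edges may be arbitrarily weak. For example, suppose that lags $1$ and $12$ are active and that each has an edge of constant size. The algorithm finds the strong delayed effects from about $p^{1/2}$ replicates. A method that must remain valid for arbitrary effects at the intermediate lags needs about $p^{11/12}$, by Theorem \ref{thm:main}.

\subsection{Stationary Series}

\begin{theorem}\label{thm:stat}
Fix $\ell\in\cL$ and $\alpha\in(0,1)$. Suppose that the data are $n$ independent stretches of length $T$ from a stationary Gaussian VAR with lags in $\cL$, identity noise covariance and $\sum_j\|A_j\|\le1/2$. There is $c>0$ such that, as $p\to\infty$ with $nT\le p^\alpha$,
\[
\inf_{\hat A}\ \sup\ \mathbb{P}\big(\|\hat A-A_\ell\|_{\max}\ge c\big)\longrightarrow1,
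\]
where the supremum is over all such models.
\end{theorem}

For a dense model of order one, then, slightly more than $\log p$ replicates of length two suffice if they start from independent expression levels. In equilibrium, $p^{0.99}$ observations do not suffice, even though the noise is known to be independent across genes.

\section{Discussion}\label{conc}

Sparsity is not needed to discover strong direct effects, with their signs and lags, from far fewer replicates than genes. The cost of dropping it depends on the ways in which shorter lags can add up to a longer one.

The results favor many short time courses over a few long ones, and they show the value of the initial condition. Independence at the first time point can also be supplied by design. Suppose that a recorded Gaussian perturbation with independent coordinates is added at time $1$ to a system that is already running. Its covariance with $X^{1+h}$ again identifies $\Phi_h$. The proof of the upper bounds applies with the perturbation in place of $X^1$, provided that the states are centered Gaussian with covariances of bounded norm.

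The maximal lag is fixed throughout, and we have not optimized constants. In particular, the constant factor gained from long series may be large when $\alpha$ is close to one. For growing $T$, the lower bound does not cover $nT\ge p^{1-o(1)}$, and pooled least squares becomes available once $nT$ exceeds a multiple of $p$. Finally, Theorem \ref{thm:main} shows that the thresholds in Algorithm \ref{alg} are of the right order for locating edges. We do not claim that \eqref{signal} is necessary for determining the order alone.

\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{theorem}{0}

Constants $c,C$ may change from line to line and do not depend on $n,T,p$. We write $\|S\|_{r}=(\E|S|^r)^{1/r}$ for a random variable $S$, and $\|M\|_r=(\E\|M\|^r)^{1/r}$ for a random matrix $M$. We use the following standard bound \citep[Theorem 4.6.1]{vershynin}. If $Z$ is a $k\times p_0$ matrix of independent standard normal variables, then with probability at least $1-2e^{-t^2}$,
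\begin{equation}\label{wishart}
\|p_0^{-1}ZZ\tp-I\|\le C(\epsilon+\epsilon^2),\qquad \epsilon=(\sqrt k+t)/\sqrt{p_0}.
\end{equation}

\subsection{Proof of the Upper Bounds}

\begin{lemma}\label{lem:prod}
There is $C=C(D,K,\kappa)$ such that, if $n\ge C\log p$, then with probability at least $1-1/p$ every composition $\bh$ with sum at most $D$ satisfies $\|\hat\Phi_\bh-\Phi_\bh\|_{\max}\le C\delta_v$, where $v$ is its number of parts.
\end{lemma}

\begin{proof}
For $h\le D$, both $\Phi_h$ and the covariance of $X^{1+h}$ have bounded norm. Let $z=C_1\log p$, where $C_1$ is large in terms of $D$. We may assume that $z/n_0$ is small. By \eqref{wishart} with $k=1$, we have $\|\hat\Sigma^{-1}-\Sigma_1^{-1}\|\le C\delta_1$ with probability at least $1-2pe^{-z}$. Condition on such a value of $\hat\Sigma$, and put $\bar\Phi_h=\Phi_h\Sigma_1\hat\Sigma^{-1}$. These matrices have bounded norm, and their products satisfy $\|\bar\Phi_\bh-\Phi_\bh\|\le C\delta_1$.

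For fixed vectors $u,u'$, each of the bounds
\begin{equation}\label{two}
|u\tp(\hat\Phi_h^{(k)}-\bar\Phi_h)u'|\le C\delta_1|u||u'|,\qquad
|\hat\Phi_h^{(k)}u'|\le C(1+p/n)^{1/2}|u'|
\end{equation}
fails with probability at most $4e^{-z}$. By \eqref{ma}, the first concerns a centered average of products of jointly normal variables, and it follows from \eqref{wishart} with $k=1$ by polarization. The second follows from $\|\cX_k^{1+h}\|\le C\sqrt{n+p}$ and $|\cX_k^1\hat\Sigma^{-1}u'|\le C\sqrt n\,|u'|$, both of which are consequences of \eqref{wishart}.

Now write
\[
e_i\tp(\hat\Phi_\bh-\bar\Phi_\bh)e_j=\sum_{k=1}^v e_i\tp\bar\Phi_{h_1}\cdots\bar\Phi_{h_{k-1}}\big(\hat\Phi^{(k)}_{h_k}-\bar\Phi_{h_k}\big)\hat\Phi^{(k+1)}_{h_{k+1}}\cdots\hat\Phi^{(v)}_{h_v}e_j .
\]
Each random factor is independent of the vector to its right. Applying \eqref{two} from right to left bounds the $k$th term by $C\delta_1(1+p/n)^{(v-k)/2}$. A union bound over $i,j,k$ and $\bh$ completes the proof.
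\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(i) and Theorem \ref{thm:trunc}]
There are finitely many pairs $(\ell,\cL)$, so $\sum_\bh|w_\bh|$ is bounded in terms of $D$. Theorem \ref{thm:main}(i) follows from \eqref{identity} and Lemma \ref{lem:prod}.

For Theorem \ref{thm:trunc}, work on the event of the lemma. Suppose that $\hat\cL=\cL\cap\{1,\dots,\ell-1\}$ when lag $\ell$ is reached. Then \eqref{identity} holds for the set $\hat\cL\cup\{\ell\}$, whether or not $A_\ell=0$. The matrix computed in step 1 is therefore within $\lambda\delta_m$ of $A_\ell$ in every entry. Thresholding removes all zero entries, leaves only entries of the correct sign, and gives error at most $2\lambda\delta_m$. By \eqref{signal}, $\ell$ is added if and only if $\ell\in\cL$. The result follows by induction on $\ell$.
\end{proof}

\subsection{A Network That Hides a Direct Effect}

Consider a network whose total effects vanish beyond some lag. We call the matrices $\Phi_i\Phi_j\tp$, $i,j\ge0$, \emph{transient factors}. We call the stationary autocovariances $\Gamma_k=\sum_{i-j=k}\Phi_i\Phi_j\tp$, $k\in\mathbb Z$, \emph{stationary factors}.

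\begin{lemma}\label{lem:gadget}
Let $m=m(\ell,\cL)$ and $J\ge1$. There are integers $g,H\ge1$, orthonormal vectors $x,y\in\R^g$, and $g\times g$ coefficient matrices $B_j$, $j\in\cL$, such that
\begin{enumerate}
\item[(i)] $\sum_j\|B_j\|\le\min\{K,1/2\}$, and the total effects satisfy $\Phi_h=0$ for $h>H$;
\item[(ii)] $\theta:=y\tp B_\ell x>0$;
\item[(iii)] $y\tp Fx=0$ whenever $F$ is a product, in any order, of at most $m-1$ transient factors and at most $J$ stationary factors.
\end{enumerate}
\end{lemma}

\begin{proof}
We first solve the problem for formal words. For $j\in\cL$, let $a_j$ and $b_j$ be letters of weight $j$, standing for $B_j$ and $B_j\tp$. A \emph{hill} is a word made of zero or more $a$'s followed by zero or more $b$'s. Let $\pi_{ij}$ be the sum of all hills whose $a$'s have total weight $i$ and whose $b$'s have total weight $j$, and let $\gamma_k=\sum_{i-j=k}\pi_{ij}$. These formal series represent the transient and stationary factors, and they are multiplied by concatenation. Write $f(w)$ for the coefficient of the word $w$ in $f$. For a finite combination of words $\mu$, put $\langle f,\mu\rangle=\sum_wf(w)\mu(w)$.

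\emph{Step 1: weights on compositions.} By the minimality of $m$, the function $I\{\bc=(\ell)\}$ on $\cC$ is not in the span of the functions $I\{\bc\preceq\bh\}$, where $\bh$ has at most $m-1$ parts. Hence there is $\nu:\cC\to\R$ with
\begin{equation}\label{nu}
\nu((\ell))=1,\qquad \sum_{\bc\in\cC,\ \bc\preceq\bh}\nu(\bc)=0\quad\text{whenever $\bh$ has at most $m-1$ parts.}
\end{equation}

\emph{Step 2: cancelling stationary factors.} Let $a=a_\ell$ and $b=b_\ell$. We construct a finite combination $\sigma$ of words in $a,b$ such that the empty word $\emptyset$ has coefficient one, all other words end in $b$, and
\begin{equation}\label{sigma}
\langle\gamma_{k_1}\cdots\gamma_{k_s},\sigma\rangle=0\qquad\text{for }1\le s\le J\text{ and all }k_1,\dots,k_s .
\end{equation}
Start with $\sigma_0=\emptyset$, and suppose that $\sigma_{s-1}$ satisfies \eqref{sigma} for products of fewer than $s$ factors. Only finitely many $\mathbf k=(k_1,\dots,k_s)$ have $e_{\mathbf k}:=\langle\gamma_{k_1}\cdots\gamma_{k_s},\sigma_{s-1}\rangle\neq0$, and their entries are multiples of $\ell$. For each of them choose a word
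\[
w_{\mathbf k}=a^{i_1}b^{j_1}\cdots a^{i_s}b^{j_s},\qquad i_u,j_u\ge1,\quad \ell(i_u-j_u)=k_u .
\]
A factorization into hills must break at each of the $s-1$ occurrences of $ba$. Thus $w_{\mathbf k}$ has no factorization into fewer than $s$ hills, and exactly one into $s$ hills. It follows that $\sigma_s=\sigma_{s-1}-\sum_{\mathbf k}e_{\mathbf k}w_{\mathbf k}$ satisfies \eqref{sigma} for products of at most $s$ factors. Take $\sigma=\sigma_J$.

\emph{Step 3: combining the two.} Define
\[
\mu=\sum_{\bc=(c_1,\dots,c_s)\in\cC}\nu(\bc)\;a_{c_1}\sigma\,a_{c_2}\sigma\cdots a_{c_s}\sigma .
\]
Then $\mu(\emptyset)=0$ and $\mu(a_\ell)=1$. Let $f=f_1\cdots f_L$ be a product of at most $m-1$ series $\pi_{ij}$ and at most $J$ series $\gamma_k$. We claim that $\langle f,\mu\rangle=0$.

For $h\ge1$ define $f_j^{[h]}(w)=f_j(w'w)$, where $w'$ is any word of $a$-letters with total weight $h$. This does not depend on the choice of $w'$, and $\gamma_k^{[h]}=\gamma_{k-h}$.

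Fix $\bc$, and call the displayed letters $a_{c_1},\dots,a_{c_s}$ \emph{marked}. The number $\langle f,a_{c_1}\sigma\cdots a_{c_s}\sigma\rangle$ is a sum over the choices of one word from each copy of $\sigma$, and over the factorizations of the resulting word into $L$ hills, possibly empty. In such a factorization, let $j_1<\dots<j_v$ index the hills that contain marked letters, and let $h_u$ be the total weight of the marked letters in hill $j_u$. Then $\bc\preceq\bh=(h_1,\dots,h_v)$.

Every nonempty word of $\sigma$ ends in $b$. Hence the word inserted between two marked letters of the same hill is empty, and hill $j_u$ begins at its first marked letter. The hills before $j_1$ are therefore empty. The hills $j_u,\dots,j_{u+1}-1$ cover exactly the $u$th run of marked letters and the inserted word that follows it, where $j_{v+1}=L+1$. Summing over all possibilities gives
\[
\langle f,a_{c_1}\sigma\cdots a_{c_s}\sigma\rangle=\sum_{\bh\succeq\bc}\beta(\bh),\qquad
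\beta(\bh)=\sum_{j_1<\dots<j_v}\ \prod_{j<j_1}f_j(\emptyset)\prod_{u=1}^v\big\langle f_{j_u}^{[h_u]}f_{j_u+1}\cdots f_{j_{u+1}-1},\sigma\big\rangle .
\]
The number $\beta(\bh)$ does not depend on $\bc$. By \eqref{sigma}, a term of $\beta(\bh)$ vanishes unless each of its $v$ blocks contains a transient factor. So $\beta(\bh)=0$ when $v\ge m$, and the claim follows from \eqref{nu}.

\emph{Step 4: realization by matrices.} Let $w$ be a word of length $s$ with $\mu(w)\ne0$, and let $t>0$. Define a network on the nodes $0,\dots,s$ as follows. If the $i$th letter of $w$ is $a_j$, put $(B_j)_{i-1,i}=t$. If it is $b_j$, put $(B_j)_{i,i-1}=t$. All other entries are zero. The network is an oriented path, so any product of more than $s$ of the $B_j$ vanishes.

Substitute $B_j$ for $a_j$ and $B_j\tp$ for $b_j$. The $(0,s)$ entry of a word of length at most $s$ is $t^s$ if that word is $w$, and zero otherwise. Longer words contribute only higher powers of $t$. Let $f$ be $a_\ell$ or one of the products in Step 3. Its $(0,s)$ entry is then a polynomial in $t$ of degree at most $2s(J+m)$, in which $t^s$ has coefficient $f(w)$. By polynomial interpolation, this coefficient is a linear combination $\sum_i\lambda_{w,i}P(t_{w,i})$ of values of the polynomial $P$. The weights and the points do not depend on $f$, and the points $t_{w,i}>0$ can be taken as small as we like.

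Take the direct sum of these networks over all $(w,i)$, with $t=t_{w,i}$ small enough for (i). Let $x$ have entry $1$ at the last node of each path. Let $y$ have entry $\mu(w)\lambda_{w,i}$ at the first node of path $(w,i)$. All other entries of $x$ and $y$ are zero. Then $y\tp x=0$, $y\tp B_\ell x=\mu(a_\ell)=1$, and $y\tp Fx=\langle f,\mu\rangle=0$ for the products in (iii). Normalizing $x$ and $y$ completes the proof.
\end{proof}

\subsection{An Information Bound}

Fix the network of Lemma \ref{lem:gadget} with $J=\lceil m/(1-\alpha)\rceil$ and identity noise covariance. Let $N=nT$. Let $\xi_1,\xi_2,\xi_3$ be independent copies of its $N\times g$ data matrix, with rows indexed by replicate and time. Let $Z$ be an independent $N\times\lfloor p/2\rfloor$ standard normal matrix. For $0\le\rho\le1/2$, put
\[
V_\rho=\Big(\ \frac{(\xi_1+\xi_3)x}{\sqrt2},\ \ \big(\rho\,\xi_1+\sqrt{1-\rho^2}\,\xi_2\big)y,\ \ \sum_{k=1}^3\xi_k\xi_k\tp+ZZ\tp\Big).
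\]
The three components will be the expression of a regulator, that of a target, and the Gram matrix of the observations.

\begin{lemma}\label{lem:info}
Suppose that $n\le p$, and that $T\le T_0$ or $N\le p^\alpha$. For large $p$, all $1\le r\le n$ and every measurable $\varphi$ with values in $[0,1]$,
\[
\big(\E\varphi(V_\rho)\big)^{1/r}\le\big(\E\varphi(V_0)\big)^{1/r}+C\rho\sqrt{n/r}\,(n/p)^{(m-1)/2}.
\]
If instead the $\xi_k$ are drawn from the stationary process and $N\le p^\alpha$, then $\E\varphi(V_\rho)\le\E\varphi(V_0)+Cp^{(\alpha-1)/2}$.
\end{lemma}

\begin{proof}
We construct a random variable that plays the role of the score of $\rho$, and bound its moments.

\emph{Step 1: the covariance.} Regard $\xi_k$ as a vector in $\R^g\otimes\R^N$, with covariance $\Lambda$. Let $\Lambda_\infty$ be the corresponding covariance for the stationary process. Since $\sum_j\|B_j\|\le1/2$, both have their eigenvalues in $[4/9,4]$. Write
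\[
\Delta=\Lambda-I=\Delta_\sS+\Delta_\sT,\qquad \Delta_\sS=\Lambda_\infty-I,\qquad \Delta_\sT=\Lambda-\Lambda_\infty .
\]
The matrix $\Lambda_\infty$ is a sum of tensor products of stationary factors with $N\times N$ matrices. Within a replicate, the block of $\Delta_\sT$ at times $(s,t)$ is $-\sum_{u\le0}\Phi_{s-u}\Phi_{t-u}\tp$. So $\Delta_\sT$ is a sum of tensor products of transient factors with $N\times N$ matrices, and it is supported on the first $H$ time points. In the stationary case $\Delta_\sT=0$.

\emph{Step 2: the characteristic function.} Let $\eta,\eta'\in\R^N$ and let $\Theta$ be a real symmetric $N\times N$ matrix. Writing $V_\rho=(V^1,V^2,V^3)$, put
\[
\mathcal E_\rho=\exp\big(\ii\eta\tp V^1+\ii{\eta'}\tp V^2+\tfrac\ii2\operatorname{tr}(\Theta V^3)\big),\qquad \chi_\rho=\E\,\mathcal E_\rho .
\]
We identify an $N\times N$ matrix with its tensor product with $I_g$. Let $\bar x=x\otimes\eta$ and $\bar y=y\otimes\eta'$. Then $\mathcal E_\rho$ is the product of the independent factors $\exp(\ii z_k\tp\xi_k+\frac\ii2\xi_k\tp\Theta\xi_k)$, where
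\[
z_1=\bar x/\sqrt2+\rho\bar y,\qquad z_2=\sqrt{1-\rho^2}\,\bar y,\qquad z_3=\bar x/\sqrt2,
\]
and of the factors $\exp(\frac\ii2\zeta\tp\Theta\zeta)$ over the columns $\zeta$ of $Z$. Define
\[
R=(\Lambda^{-1}-\ii\Theta)^{-1},\qquad G=\Lambda^{-1}R=(I-\ii\Theta\Lambda)^{-1},\qquad Q=(I-\ii\Theta)^{-1},\qquad U=Q-I .
\]
The factor involving $\xi_k$ has expectation $\exp(-z_k\tp Rz_k/2)$ times a nonzero number that depends only on $\Theta$. The terms in $\rho^2$ cancel between $z_1$ and $z_2$, so
\begin{equation}\label{dchi}
\partial_\rho\chi_\rho=-2^{-1/2}\,(\bar y\tp R\bar x)\,\chi_\rho .
\end{equation}
The same Gaussian integrals give
\begin{equation}\label{tilt}
\E[\Lambda^{-1}\xi_k\,\mathcal E_\rho]=\ii Gz_k\,\chi_\rho,\qquad \E[(\zeta\zeta\tp-I)\,\mathcal E_\rho]=U\chi_\rho .
\end{equation}

\emph{Step 3: removing the low order terms.} From $(I-\ii\Theta-\ii\Theta\Delta)G=I$ and $U=\ii Q\Theta$ we obtain
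\begin{equation}\label{resolvent}
G=Q+U\Delta G,\qquad R=(I+\Delta)G=Q+Q\Delta G,\qquad Q=G\tp(I-\Delta U).
\end{equation}
The last identity is the transpose of the first, since $Q$, $U$ and $\Delta$ are symmetric.

For a nonempty string $\omega=\omega_1\cdots\omega_k$ over $\{\sS,\sT\}$, let $\Delta_\omega=\Delta_{\omega_1}U\Delta_{\omega_2}U\cdots U\Delta_{\omega_k}$. Call $\omega$ \emph{short} if it has at most $m-1$ letters $\sT$ and at most $J$ letters $\sS$. By Lemma \ref{lem:gadget}(iii), $\bar y\tp Q\Delta_\omega Q\bar x=0$ for short $\omega$. Also $\bar y\tp Q\bar x=0$, since $y\tp x=0$.

Start from $R=Q+Q\Delta_\sS G+Q\Delta_\sT G$, and repeatedly apply
\[
Q\Delta_\omega G=Q\Delta_\omega Q+Q\Delta_{\omega\sS}G+Q\Delta_{\omega\sT}G
\]
to every term with short $\omega$. The process ends at the set $\Omega$ of strings that are not short but whose proper prefixes all are. These strings have length at most $J+m$. Using the last identity in \eqref{resolvent}, we find
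\begin{equation}\label{remainder}
\bar y\tp R\bar x=(G\bar y)\tp M(G\bar x),\qquad M=(I-\Delta U)\sum_{\omega\in\Omega}\Delta_\omega .
\end{equation}

\emph{Step 4: the score.} Take $J+m$ disjoint blocks $Z_0,Z_1,\dots$ of columns of $Z$, each with $p_0\ge cp$ columns, and put $\hat U_k=p_0^{-1}Z_kZ_k\tp-I$. Obtain $\hat M$ from $M$ by replacing the $U$ in $I-\Delta U$ by $\hat U_0$, and the $k$th $U$ in each $\Delta_\omega$ by $\hat U_k$. Define the real random variable
\[
S_\rho=(1-\rho^2)^{-1/2}\,(\Lambda^{-1}\xi_2)\tp\hat M(\Lambda^{-1}\xi_3).
\]
Each term of $S_\rho$ is multilinear in distinct members of the independent family $\xi_2,\xi_3,\hat U_0,\hat U_1,\dots$, and $\mathcal E_\rho$ factorizes accordingly. Hence \eqref{tilt}, \eqref{remainder} and \eqref{dchi} give
\[
\E[S_\rho\mathcal E_\rho]=(1-\rho^2)^{-1/2}(\ii Gz_2)\tp M(\ii Gz_3)\,\chi_\rho=\partial_\rho\chi_\rho .
\]
A finite signed measure is determined by its Fourier transform. Therefore $\psi(\rho)=\E\varphi(V_\rho)$ satisfies
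\[
\psi(\rho)-\psi(0)=\int_0^\rho\E[S_u\varphi(V_u)]\,du .
\]
H\"older's inequality gives $\psi'(u)\le\|S_u\|_r\,\psi(u)^{1-1/r}$ almost everywhere. Integrating the derivative of $(\psi+\epsilon)^{1/r}$ and letting $\epsilon\downarrow0$, we obtain
\begin{equation}\label{holder}
\psi(\rho)^{1/r}\le\psi(0)^{1/r}+\frac\rho r\sup_{u\le1/2}\|S_u\|_r .
\end{equation}

\emph{Step 5: moments of the score.} We use two estimates, valid for $1\le r\le k\le Cp$. First, if $\Pi$ is a fixed orthogonal projection of $\R^N$ of rank at most $k$, then integrating \eqref{wishart} gives
\begin{equation}\label{m1}
\|\Pi\hat U_j\Pi\|_r\le C\sqrt{k/p}.
\end{equation}
Second, if $M'$ is a fixed matrix of rank at most $k$, then
\begin{equation}\label{m2}
\|(\Lambda^{-1}\xi_2)\tp M'(\Lambda^{-1}\xi_3)\|_r\le C\sqrt{rk}\,\|M'\|.
\end{equation}
Indeed, given $\xi_3$ this variable is centered normal with standard deviation at most $C|M'\Lambda^{-1}\xi_3|$, which has $L^r$ norm at most $C(\sqrt k+\sqrt r)\|M'\|$. Since $r\le N\le Cp$, \eqref{m1} shows in particular that $\|\hat U_j\|_r\le C\sqrt{N/p}\le C$. So the independent factor $I-\Delta\hat U_0$ costs only a constant.

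Suppose that $\omega\in\Omega$ has $m$ letters $\sT$. Build its product from the left, with $M_1=\Delta_{\omega_1}$ and $M_{j+1}=M_j\hat U_j\Delta_{\omega_{j+1}}$. Consider a step at which $\omega_{j+1}=\sT$ and an earlier letter is also $\sT$. Then $M_j$ has rank at most $gnH$, and each vector in a basis of its row space has $g$ components in $\R^N$. Let $\Pi$ project onto the span of these components and of the coordinates of the first $H$ time points. It has rank at most $(g^2+1)nH$, it is independent of $\hat U_j$, and
\[
M_{j+1}=M_j(\Pi\hat U_j\Pi)\Delta_\sT .
\]
Conditioning on $M_j$ and using \eqref{m1} gives $\|M_{j+1}\|_r\le C\sqrt{n/p}\,\|M_j\|_r$. There are $m-1$ such steps, and each other step costs a constant. The full product has rank at most $gnH$. By \eqref{m2}, the contribution of $\omega$ to $\|S_u\|_r$ is at most
\begin{equation}\label{c1}
C\sqrt{rn}\,(n/p)^{(m-1)/2}.
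\end{equation}

Every other $\omega\in\Omega$ has $J+1$ letters $\sS$, so its product contains at least $J$ factors $\hat U_j$. Its contribution is at most
\begin{equation}\label{c2}
C\sqrt{rN}\,(N/p)^{J/2}.
\end{equation}
If $T\le T_0$, this is bounded by a multiple of \eqref{c1}, because $J\ge m$ and $n\le p$. If $N\le p^\alpha$, the same is true because
\[
N(N/p)^J\le p^{\alpha-m}\le n(n/p)^{m-1}.
\]
The first assertion now follows from \eqref{holder}. In the stationary case only terms of the form \eqref{c2} occur, and $r=1$ gives the second assertion.
\end{proof}

\subsection{Proof of the Lower Bounds}

\begin{proof}[Proof of Theorem \ref{thm:main}(ii) and Theorem \ref{thm:stat}]
Number the genes from $0$, and suppose first that $n\le p$. Let $q=\lfloor\sqrt p\rfloor$. Form a network on $p$ nodes from $q+2$ copies of the network in Lemma \ref{lem:gadget}, labeled $*,0,1,\dots,q$, together with isolated nodes. For large $p$ there are at least $p/2$ isolated nodes. Use identity noise covariance. Let $\mathbf B_j$ be the coefficient matrices, $Y$ the $N\times p$ data matrix, and $x^{(i)},y^{(i)}\in\R^p$ the vectors $x,y$ in copy $i$.

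For $1\le k\le q$, consider the orthonormal vectors
\[
o_0=\frac{x^{(*)}+x^{(0)}}{\sqrt2},\qquad o_k=\rho\,y^{(*)}+\sqrt{1-\rho^2}\,y^{(k)},\qquad o_i=y^{(i)}\quad(1\le i\le q,\ i\ne k).
\]
Complete them uniformly at random to an orthogonal matrix $O$ whose first columns are $o_0,\dots,o_q$. Let $\mathbb P_k$ be the law of $YO$. Let $\mathbb P_0$ be the law obtained with $\rho=0$, which does not depend on $k$. Given $O$, the matrix $YO$ is a sample from the model in $\cM(\cL)$ with identity noise and $A_j=O\tp\mathbf B_jO$. Under $\mathbb P_k$,
\begin{equation}\label{entries}
(A_\ell)_{i0}=\tau\,I\{i=k\}\quad\text{for }1\le i\le q,\qquad \tau=\rho\theta/\sqrt2 .
\end{equation}

Given $Y$, the last $p-q-1$ columns of $YO$ have the rotation invariant distribution on matrices with Gram matrix $YY\tp-\sum_{i=0}^q(Yo_i)(Yo_i)\tp$. Identify the copies $*,k,0$ with $\xi_1,\xi_2,\xi_3$, and $\lfloor p/2\rfloor$ of the isolated nodes with $Z$. The remaining nodes are independent of these, and their law does not involve $\rho$. Hence $\mathbb P_k$ and $\mathbb P_0$ are obtained from the laws of $V_\rho$ and $V_0$ by one and the same randomization. Lemma \ref{lem:info} therefore applies to the probabilities of any event under $\mathbb P_k$ and $\mathbb P_0$.

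For an estimator, let $E_k$ be the event that $k$ is the only $i\in\{1,\dots,q\}$ with $\hat A_{i0}>\tau/2$. For a rule that reports edges, let $E_k$ be the event that $k$ is the only such $i$ for which an edge from $0$ to $i$ is reported. In either case the events $E_k$ are disjoint. By \eqref{entries}, outside $E_k$ the estimator has error at least $\tau/2$ under $\mathbb P_k$, and the rule reports a false edge or misses an edge of size $\tau$.

Choose
\[
r=\min\{n,\log q\},\qquad \rho=\min\big\{1/2,\ c_0\sqrt{r/n}\,(p/n)^{(m-1)/2}\big\},
\]
with $c_0$ so small that the last term in the first bound of Lemma \ref{lem:info} is at most $1/10$. Then $\tau\ge c\min\{1,\delta_m\}$. Some $k$ has $\mathbb P_0(E_k)\le1/q$, and for this $k$,
\[
\mathbb P_k(E_k)\le\big(q^{-1/r}+1/10\big)^r\le(e^{-1}+1/10)^r<1/2 .
\]
Since $\mathbb P_k$ is a mixture over $O$, the same bound holds for some fixed $O$. This proves Theorem \ref{thm:main}(ii) when $n\le p$.

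If $n>p$, then $T\le T_0$ and $\delta_m\le C\delta_1$. For $1\le k\le p-1$, consider the model with identity noise whose only edge goes from $0$ to $k$ at lag $\ell$, with size $\tau=c_0\delta_1\le K$. Its Kullback--Leibler divergence from the empty network is at most $nT_0\tau^2/2$. By Fano's inequality, the average probability of identifying $k$ is at most $(nT_0\tau^2/2+\log2)/\log(p-1)$. This is below $1/2$ for small $c_0$ and large $p$, and the conclusion follows as before.

For Theorem \ref{thm:stat}, use the first construction with stationary processes and $\rho=1/2$, so that $\tau$ is a positive constant. The second assertion of Lemma \ref{lem:info} gives $\mathbb P_k(E_k)\le1/q+Cp^{(\alpha-1)/2}$ for some $k$, and this tends to zero.
\end{proof}

\end{document}
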